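# Finding the worst-case width of minimum fill-in moral graph triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction trees have been used for exact inference since the 1980s. The triangulation behind a junction tree is usually judged by its fill-in, its largest clique or its total number of states. These criteria are known to disagree, but the size of the disagreement has received little attention. This paper proves that the largest clique of a minimum fill-in triangulation is at most $2+\sqrt6\approx4.45$ times the smallest possible, and that this constant is exact, even for moral graphs. Such a triangulation is also within one absolute constant of optimal for all symmetric norms of its elimination degree sequence at once. Neither of the other two criteria gives this guarantee.

## 1 Introduction

The junction tree algorithm of Lauritzen and Spiegelhalter (1988) moralizes a Bayesian network, triangulates the moral graph and passes messages between the resulting cliques. The moral graph is determined by the network, but the triangulation must be chosen. Three criteria are in common use:

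- **minimum fill-in:** add as few edges as possible;
- **treewidth:** make the largest clique as small as possible;
- **total states:** make the sum of the table sizes of the maximal cliques as small as possible.

Their hardness was studied by Yannakakis (1981), Arnborg et al. (1987) and Wen (1990), respectively, and then on moral graphs by Li, Allison and Korb (2019). The last paper motivates the fill-in criterion by an unquantified link to clique size. This raises a question: if one criterion is optimized exactly, how bad can the others be?

Earlier work shows that the optima differ. An example of Kloks (1994), analysed and extended by Luce and Ng (2014), has a minimum fill-in triangulation whose largest clique is asymptotically $4/3$ times the optimum. Dereniowski and Stański (2018) also separate the two criteria. They prove a simultaneous constant-factor bound for the interval graph analogues, pathwidth and profile, but not for triangulations. Ghahremani and Chlebíková (2023) study when the two optima coincide. Agrawal et al. (1993) approximate several elimination costs with one ordering, within polylogarithmic factors on graphs of bounded degree. None of these works determines the worst case for an exact optimum.

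This paper proves that the worst-case ratio between the largest clique of a minimum fill-in triangulation and the optimum is exactly $2+\sqrt6$. The upper bound adapts the exchange method of Bellenbaum and Diestel (2002) and Korhonen and Lokshtanov (2023) from clique sizes to edge counts. The matching construction uses the chain graphs that underlie the hardness proofs. Section 2 collects definitions and standard facts. Section 3 proves this result, derives a polynomial bound for total states, shows that the other two criteria do not control the fill-in, and extends the upper bound to the whole elimination degree sequence.

## 2 Preliminary

Graphs are finite and simple. For $G=(V,E)$, write $n=|V|$, $e(G)=|E|$ and $\omega(G)$ for the size of a largest clique. For $A\subseteq V$, let $N(A)$ be the set of nodes outside $A$ with a neighbour in $A$, and let $N[A]=A\cup N(A)$. The function $|N(\cdot)|$ is submodular.

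**Definition 2.1.** A **triangulation** of $G$ is a chordal supergraph $H$ on the same nodes. Let $\tau(G)$ be the least value of $e(H)$ and $\kappa(G)$ the least value of $\omega(H)$. A triangulation is **minimum** if $e(H)=\tau(G)$.

Thus $\kappa(G)$ is the treewidth plus one. Minimum triangulations are the exact solutions of the minimum fill-in problem, and should not be confused with the output of the greedy min-fill heuristic.

**Example 2.1.** Replace the nodes of a 4-cycle by cliques $A,B,C,D$ of sizes $3,2,3,5$, joining consecutive cliques completely. Every triangulation joins $A$ completely to $C$, or $B$ completely to $D$. The first choice adds 9 edges and gives $\omega=11$. The second adds 10 edges and gives $\omega=10$.

A *perfect elimination ordering* (PEO) is an ordering in which the later neighbours of each node form a clique. The following facts are standard; see Dirac (1961) for (b) and Robertson and Seymour (1986) for (c).

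**Lemma 2.1.**

(a) Chordality is preserved by deleting nodes, contracting edges and gluing two chordal graphs along a clique. On a chordal graph, the first two operations increase neither $e$ nor $\omega$. Hence $\tau$ does not increase under taking minors.

(b) In a chordal graph, every minimal separator is a clique, and every clique is listed last by some PEO.

(c) For every $W\subseteq V$ there is a set $S$ of at most $\kappa(G)$ nodes such that each component of $G-S$ contains at most $|W|/2$ nodes of $W$.

**Definition 2.2.** The **torso** $G\langle X\rangle$ is the graph on $X\subseteq V$ in which two nodes are adjacent if $G$ has a path between them with no interior node in $X$.

**Definition 2.3.** Given an ordering $\alpha$ of $V$, let $T_\alpha(v)$ be the component containing $v$ in the subgraph induced by $v$ and the earlier nodes. Put $B_\alpha(v)=N(T_\alpha(v))$ and $B_\alpha[v]=B_\alpha(v)\cup\{v\}$. The **elimination degree** of $v$ is $d_\alpha(v)=|B_\alpha(v)|$. The graph $G_\alpha$ joins every $v$ to $B_\alpha(v)$.

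The subscript is dropped when the ordering is clear.

**Lemma 2.2** (Rose et al., 1976; Liu, 1990).

(a) $G_\alpha$ is a triangulation with PEO $\alpha$, and $B(v)$ is the set of later neighbours of $v$ in it. So $e(G_\alpha)=\sum_v d(v)$. A minimum triangulation equals $G_\alpha$ for each of its PEOs $\alpha$.

(b) If $\alpha$ lists $X$ last, the nodes of $X$ have the same elimination degrees in $G$ as in $G\langle X\rangle$.

(c) If $G$ is connected, taking the first node of $B(v)$ as the parent of $v$ defines the **elimination tree**. The subtree rooted at $v$ is $T(v)$, and $B(v)$ consists of proper ancestors of $v$. Every ordering that lists children before parents is a PEO of $G_\alpha$.

The next lemma is a quantitative form of the chain graph lemma of Yannakakis (1981).

**Lemma 2.3.** Let $P$ and $Q$ be disjoint cliques of a chordal graph, and let $x,y>0$.

(a) If every set of at least $x$ nodes of $P$ has an edge to every set of at least $y$ nodes of $Q$, then at most $x|Q|+y|P|$ pairs in $P\times Q$ are non-adjacent.

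(b) If there is a matching of size $g$ between $P$ and $Q$, then there are at least $g^2/2$ edges between them.

*Proof.* There is no induced 4-cycle, so the neighbourhoods in $Q$ of the nodes of $P$ are nested. The nodes of $P$ with at least $y$ non-neighbours in $Q$, if any, therefore have at least $y$ common non-neighbours. So there are fewer than $x$ of them, which gives (a). For (b), any two matching edges span a 4-cycle, which has a chord. This gives at least $g+\binom g2$ edges. ∎

The examples are made moral by the following device.

**Lemma 2.4.** Obtain $G^+$ from $G$ by adding, for every edge, a new node adjacent to its two ends. Then $G^+$ is moral, $\kappa(G^+)\le\max\{\kappa(G),3\}$ and $\tau(G^+)=\tau(G)+2e(G)$. Every minimum triangulation of $G^+$ induces a minimum triangulation of $G$.

*Proof.* Take the directed acyclic graph in which the old nodes have no parents and each new node is a child of the ends of its edge. Its moral graph is $G^+$. A triangulation of $G^+$ induces one of $G$, and a triangulation of $G$ extends to $G^+$ with no further fill-in. The remaining claims follow. ∎

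## 3 Comparing optimal triangulations

Throughout this section, $c=2+\sqrt6$ is the positive root of
$$x^2/4=x+1/2. \tag{1}$$

The upper bounds rest on one lemma: the final part of a minimum triangulation cannot be made cheaper, even with the help of other nodes. The claim in its proof is the pulling argument of Korhonen and Lokshtanov (2023), stated for minors.

**Lemma 3.1.** Let $H$ be a minimum triangulation of $G$, and suppose that a PEO $\alpha$ of $H$ lists $R$ last. Then $e(H[R])\le\tau(G\langle X\rangle)$ for every $X\supseteq R$.

*Proof.* It suffices to consider a set $X\supseteq R$ that minimizes $\tau(G\langle X\rangle)$ and, subject to that, $|X|$.

*Claim.* If $C$ is a component of $G-X$ and $C\subseteq A\subseteq V\setminus R$, then $|N(A)|\ge|N(C)|$.

Suppose this fails for $C$, and choose $A$ with $S=N(A)$ as small as possible. Then $G[N[A]\setminus C]$ contains $|S|$ disjoint paths from $S$ to $N(C)$. Otherwise Menger's theorem gives a smaller set $S'$ meeting all such paths. The component of $G-S'$ containing $C$ would then lie in $A$ and have fewer than $|S|$ neighbours.

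Put $X'=(X\setminus A)\cup S$, which contains $R$. Since $N(C)\subseteq X\cap N[A]$,
$$|X'|=|X\setminus N[A]|+|S|<|X|.$$
For $x\in S$, let $P_x$ be the path starting at $x$. For $x\in X'\setminus S$, let $P_x=\{x\}$. The sets $P_x\cap X$ are disjoint, non-empty and connected in $G\langle X\rangle$.

Let $xy$ be an edge of $G\langle X'\rangle$, given by a path whose interior avoids $X'$. If the interior meets $A$, it lies in $A$, so $x,y\in S$. Then $P_x$ and $P_y$ both meet $N(C)$, which is a clique of $G\langle X\rangle$. If the interior avoids $A$, it avoids $X$, and the path can be prolonged along $P_x$ and $P_y$ to their first nodes in $X$. In both cases $P_x\cap X$ and $P_y\cap X$ are adjacent in $G\langle X\rangle$. So $G\langle X'\rangle$ is a minor of $G\langle X\rangle$. By Lemma 2.1(a), this contradicts the choice of $X$ and proves the claim.

Now let $\gamma$ list $V\setminus X$ in the order $\alpha$, followed by a PEO of a minimum triangulation of $G\langle X\rangle$. Take a node $v$ in a component $C$ of $G-X$. The set $T=T_\alpha(v)$ avoids $R$, and $T_\gamma(v)$ is a component of $G[T\cap C]$. Submodularity and the claim give
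$$d_\gamma(v)\le|N(T\cap C)|\le|N(T)|+|N(C)|-|N(T\cup C)|\le d_\alpha(v).$$
By Lemma 2.2,
$$\sum_{v\notin R}d_\alpha(v)+e(H[R])=e(H)\le e(G_\gamma)\le\sum_{v\notin R}d_\alpha(v)+\tau(G\langle X\rangle).\qquad∎$$

### 3.1 Treewidth

**Lemma 3.2.** Every minimum triangulation $H$ of $G$ satisfies $\omega(H)\le c\,\kappa(G)$.

*Proof.* Let $W$ be a largest clique of $H$. Put $w=|W|$ and $k=\kappa(G)$. Take $S$ from Lemma 2.1(c), and put $r=|S\cap W|$ and $s=|S\setminus W|$. The components of $G-S$ divide $W\setminus S$ into parts of sizes $w_i\le w/2$, so
$$\sum_{i<j}w_iw_j\ge\frac{(w-r)^2-(w-r)w/2}{2}\ge\frac{w^2}4-rw.$$
Making each part together with $S$ a clique triangulates $G\langle W\cup S\rangle$. Some PEO of $H$ lists $W$ last, so Lemma 3.1 gives
$$\binom w2\le\binom w2-\sum_{i<j}w_iw_j+sw+\binom s2 .$$
Since $r+s\le k$, it follows that $w^2/4\le kw+k^2/2$. By (1), $w\le ck$. ∎

This proof tries only one way of breaking $W$: it halves $W$ with one separator. The next construction leaves no better way. It has many thin paths that are cheap to eliminate, almost all of which must be cut wherever $W$ is split.

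Fix positive integers $M,b$ with $\rho=M/b<c$, and a small $\eta>0$. For a large integer $a$, put $m=ba$, $w=Ma=\rho m$ and $\Delta=\lceil2/\eta^2\rceil$.

There is a bipartite graph $\Gamma$ with sides of sizes $a$ and $m$ that has two properties. Every node of the second side has degree at most $\Delta$. Every set of at least $\eta a$ nodes of the first side has an edge to every set of at least $\eta m$ nodes of the second. Indeed, if each node of the second side picks $\Delta$ neighbours independently and uniformly, the probability of failure is at most $2^{a+m}(1-\eta)^{\Delta\eta m}\le4^me^{-2m}<1$.

Build $G$ by the following steps.

- **T1.** Take $m$ disjoint paths $x_{s,0}x_{s,1}\cdots x_{s,M}$, for $1\le s\le m$. The nodes $x_{1,i},\dots,x_{m,i}$ form *column* $i$.
- **T2.** Add disjoint cliques $W_1,\dots,W_M$ of size $a$, called *blocks*. Let $W$ be their union.
- **T3.** Join $W_i$ to column $i-1$ by a copy of $\Gamma$, and to column $i$ by another copy.

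**Lemma 3.3.** For large $a$, the graph built by T1–T3 has $\kappa(G)\le a+m+1$ and $\tau(G)\le w^2/2+\eta a^2$.

*Proof.* The sets $W_i\cup\{x_{1,i},\dots,x_{s,i}\}\cup\{x_{s,i-1},\dots,x_{m,i-1}\}$, in lexicographic order of $(i,s)$, form a path decomposition. This gives the first bound.

For the second, make $W$ a clique, and make each path together with its neighbours a clique. The result is chordal by Lemma 2.1(a). Each of the latter $m$ cliques has at most $(M+1)(2\Delta+1)$ nodes, so their total number of edges is linear in $a$. ∎

**Lemma 3.4.** Let $\eta$ be small enough in terms of $M,b$, and let $a$ be large enough in terms of $M,b,\eta$. Then every minimum triangulation $H$ of the graph built by T1–T3 has $\omega(H)\ge(1-\sqrt{2\eta})w$.

*Proof.* Write $x\gtrsim y$ for $x\ge y-O(\eta a^2)$, where the implied constant depends only on $M$ and $b$. A *front* is a clique of $H$ consisting of one node from each of at least $(1-2\eta)m$ paths. Three observations are needed.

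*(i) If $i<j$ and columns $i,\dots,j-1$ contain no front, then at most $2\eta a^2$ pairs in $W_i\times W_j$ are non-adjacent in $H$.*

Otherwise Lemma 2.3(a) gives sets $U\subseteq W_i$ and $U'\subseteq W_j$, each of size at least $\eta a$, with no edge of $H$ between them. Contracting these two cliques and applying Lemma 2.1(b) shows that a clique $K$ of $H$, disjoint from both, separates them. For all but $2\eta m$ values of $s$, the node $x_{s,i}$ has a neighbour in $U$ and $x_{s,j-1}$ has a neighbour in $U'$. For each such $s$, the clique $K$ meets $x_{s,i}\cdots x_{s,j-1}$. This gives a front.

*(ii) If an interval $I$ of columns contains a front and includes column $i-1$ or column $i$, then $H$ has $\gtrsim am$ edges between $W_i$ and $I$.*

For each path met by the front, contract its part in $I$ to one node. The graph remains chordal, and these nodes form a clique $Q$. By the property of $\Gamma$ and Lemma 2.3(a), at most $2\eta am$ pairs in $W_i\times Q$ are non-adjacent. The adjacent pairs come from distinct edges of $H$.

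*(iii) If the columns can be partitioned into $g\le3$ intervals, each containing a front, then $H-W$ has $\gtrsim(2g-1)m^2/2$ edges.*

Each front spans $\gtrsim m^2/2$ edges. Contract each interval as in (ii). The cliques of two consecutive intervals are joined by a matching of size at least $(1-4\eta)m$. By Lemma 2.3(b), there are $\gtrsim m^2/2$ edges between these intervals.

Suppose that $H$ has a front. The aim is to show that
$$e(H)\gtrsim\left(\frac12+\rho+\frac{\rho^2}4\right)m^2. \tag{2}$$
Let $l$ be least such that columns $0,\dots,l$ contain a front. Let $r$ be greatest such that columns $r,\dots,M$ contain one.

*Case 1: $r\le l$.* Observation (i) applies to every two blocks among $W_1,\dots,W_l$, and to every two among $W_{l+1},\dots,W_M$. So $W$ spans $\gtrsim w^2/4$ edges. By (ii), there are $\gtrsim wm$ edges between $W$ and the paths. By (iii), there are $\gtrsim m^2/2$ further edges. This proves (2).

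*Case 2: $l<r$.* Let the middle blocks $W_{l+1},\dots,W_r$ have $\theta m$ nodes in total. By (i), the groups $W_1,\dots,W_l$ and $W_{r+1},\dots,W_M$ together span $\gtrsim(\rho-\theta)^2m^2/4$ edges. For a middle block $W_i$, observation (ii) applies both to columns $0,\dots,i-1$ and to columns $i,\dots,M$. So there are $\gtrsim(\rho+\theta)m^2$ edges between $W$ and the paths.

If columns $l+1,\dots,r-1$ contain no front, the middle blocks span $\gtrsim\theta^2m^2/2$ edges by (i), and (iii) applies with $g=2$. Otherwise (iii) applies with $g=3$. Hence
$$e(H)\gtrsim\left(\frac32+\rho+\theta+\frac{(\rho-\theta)^2}4+\min\Big\{\frac{\theta^2}2,1\Big\}\right)m^2 .$$
Put $y=\rho/2-1$, so that $y^2<3/2$. The coefficient above exceeds the one in (2) by either
$$1-y\theta+\tfrac34\theta^2\ge1-\tfrac13y^2>0\qquad\text{or}\qquad 2-y\theta+\tfrac14\theta^2\ge2-y^2>0 .$$
So (2) holds in this case too.

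Since $0<\rho<c$, equation (1) gives $1/2+\rho+\rho^2/4>\rho^2/2$. For small $\eta$, inequality (2) therefore contradicts Lemma 3.3. Thus $H$ has no front, and by (i) at most $\eta w^2$ pairs in $W$ are non-adjacent.

Let $q=\omega(H[W])$. In a PEO of $H[W]$, every node has at most $q-1$ later neighbours. So at least $1+2+\dots+(w-q)\ge(w-q)^2/2$ pairs are non-adjacent. Hence $q\ge(1-\sqrt{2\eta})w$. ∎

**Theorem 3.1.** *Every minimum triangulation $H$ of a graph $G$ satisfies*
$$\omega(H)\le(2+\sqrt6)\,\kappa(G).$$
*For every $\varepsilon>0$ there are moral graphs $G$, of arbitrarily large treewidth, all of whose minimum triangulations satisfy $\omega(H)\ge(2+\sqrt6-\varepsilon)\kappa(G)$.*

*Proof.* The upper bound is Lemma 3.2. For the lower bound, choose $M,b$ with $c-\varepsilon/2<M/(b+1)<M/b<c$. Apply T1–T3 and then Lemma 2.4. By Lemmas 3.3 and 3.4, the ratio is at least
$$\frac{(1-\sqrt{2\eta})Ma}{(b+1)a+1},$$
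which exceeds $c-\varepsilon$ for small $\eta$ and large $a$. The blocks ensure that $\kappa\ge a$. ∎

### 3.2 Total states

Let all variables be binary. The total number of states of a triangulation is $\delta(H)=\sum_K2^{|K|}$, summed over its maximal cliques. Let $\delta^*(G)$ be the least such value.

**Theorem 3.2.** *Every minimum triangulation $H$ of $G$ has $\delta(H)\le\delta^*(G)^{3+\sqrt6}$. No exponent below $2+\sqrt6$ is valid, even for moral graphs.*

*Proof.* A chordal graph has at most $n$ maximal cliques, and they cover its nodes. So
$$\max\{n,2^{\kappa}\}\le\delta^*\le n2^{\kappa}.$$
Theorem 3.1 gives $\delta(H)\le n2^{c\kappa}\le(\delta^*)^{1+c}$. The moral graphs in that theorem have $O(a^2)$ nodes and $\kappa\ge a$. For them $\delta^*=2^{(1+o(1))\kappa}$, while $\delta(H)\ge2^{(c-\varepsilon)\kappa}$. ∎

### 3.3 Minimum fill-in

Minimizing the fill-in thus controls the other two criteria. The converse is false. For integers $k\ge4$ and $1\le z\le k$, build $G$ by the following steps.

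- **F1.** Take a clique $K=\{u_1,\dots,u_k\}$.
- **F2.** Add $k$ disjoint complete bipartite graphs, each with sides $P=\{v_1,\dots,v_k\}$ and $Q$, where $|Q|=z$.
- **F3.** In each copy, join $v_i$ to $u_i$ for all $i$.

**Lemma 3.5.** The moral graph $G^+$ has $\kappa(G^+)\le k+1$ and $\tau(G^+)\le15k^2z$. Every triangulation $H$ of $G^+$ with $\omega(H)<k+z$ has at least $k\binom k2$ fill-in edges.

*Proof.* In $G$, eliminating $Q$ and then $P$ in each copy, with $K$ last, gives elimination degrees at most $k$. Eliminating $P$ before $Q$ instead gives
$$\tau(G)\le k\big(k(z+1)+z(k+z)\big)+k^2/2\le5k^2z.$$
Both bounds now follow from Lemma 2.4.

In each copy, $P$ or $Q$ is a clique of $H$, since otherwise there is an induced 4-cycle. If some $Q$ is a clique, contracting the edges $u_iv_i$ of its copy makes $K\cup Q$ a clique. Then $\omega(H)\ge k+z$ by Lemma 2.1(a). So every $P$ is a clique. ∎

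**Theorem 3.3.** *For large $k$, there is a moral graph of treewidth at most $k$ in which every triangulation minimizing $\omega$ has $\Omega(k)$ times the minimum fill-in. There is also one in which every triangulation minimizing $\delta$ has $\Omega(k/\log k)$ times the minimum fill-in. The same ratios hold for the total number of edges.*

*Proof.* For the first graph, take $z=2$ in Lemma 3.5. For the second, take $z=\lceil4\log_2k\rceil+2$. Then $G^+$ has at most $k^4$ nodes, so $\delta^*\le k^42^{k+1}<2^{k+z}$. A triangulation attaining $\delta^*$ therefore has $\omega<k+z$, and Lemma 3.5 applies. ∎

### 3.4 Elimination degree sequence

The fill-in depends on the sum of the elimination degrees, and the width on the largest one. This subsection treats the sum $\sigma_i(\alpha)$ of the $i$ largest, for every $i$. Bounding all these sums is the usual route to simultaneous optimization (Goel and Meyerson, 2006).

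From now on $G$ is connected, $H$ is a minimum triangulation and $\alpha$ is a PEO of $H$. Write $\mu(A)=\sum_{v\in A}d_\alpha(v)$. Three simple facts are used.

- For any ordering, $u\in T(v)$ implies $B(u)\subseteq T(v)\cup B(v)$.
- If $p$ is the parent of $u$, then $B(u)\subseteq B[p]$. So the degree starts at $0$ at the root and rises by at most one with each step down the tree.
- In a rooted forest with non-negative weights of total $\lambda$, deleting at most $\lambda/m$ nodes leaves only components of weight less than $m$. To find them, repeatedly delete a lowest node whose current subtree weighs at least $m$, and set that subtree aside.

The first lemma is a local form of Lemma 3.1.

**Lemma 3.6.** Let $R$ be a connected set in the elimination tree of $\alpha$, with top node $r$. Let $J$ be a set of nodes outside $R$ whose parents are in $R$, and put $U=T(r)\setminus\bigcup_{u\in J}T(u)$. Let $X$ contain $B(r)$ and every $B(u)$ with $u\in J$. Suppose that $|N(C)|+|C\cap R|\le q$ for each component $C$ of $G-X$. Then, with $s=|X\cap U|$,
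$$\mu(R)\le q|R|+s\,d(r)+s^2/2.$$

*Proof.* Put $V'=U\cup B(r)$ and $R'=R\cup B(r)$. For $v\in R\cup J$, the set $B(v)$ lies in $R'$. Obtain $G'$ from $G[V']$ by making $B(r)$ and each $B(u)$ with $u\in J$ a clique.

The graph $H$ arises from $H[V']$ by gluing on $H-T(r)$ and the graphs $H[T(u)\cup B(u)]$ along these cliques. The same gluing turns any triangulation of $G'$ into one of $G$. So $H[V']$ is a minimum triangulation of $G'$. Since $U\setminus R$ is closed under taking descendants, some PEO of $H[V']$ lists $R'$ last.

Put $K=X\cap V'$, which has $d(r)+s$ nodes. Triangulate $G'\langle R\cup K\rangle$ by making $K$ a clique, and making $(C'\cap R)\cup N_{G'}(C')$ a clique for each component $C'$ of $G'-K$. The edges added to form $G'$ lie inside $K$. So $C'$ lies in a component $C$ of $G-X$, with $N_{G'}(C')\subseteq N(C)$. Each node of $R\setminus K$ thus has degree at most $q$ in this triangulation. Lemma 3.1 gives
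$$\binom{d(r)}2+\mu(R)=e(H[R'])\le\binom{d(r)+s}2+q|R|.\qquad∎$$

The second lemma obtains a suitable set $X$ from any competing ordering. It uses the closure under least common ancestors familiar from protrusion decompositions (Fomin et al., 2012).

**Lemma 3.7.** Let $\beta$ be any ordering, $t\ge1$ an integer and $Z=\{v:d_\beta(v)\ge t\}$. For every $Y\subseteq V$ and $m>0$ there is a set $F$ with $|F|\le2t|Y|/m$ such that every connected set $C$ avoiding $Z\cup F$ satisfies
$$|N[C]\cap(Y\cup F)|\le m+2t.$$

*Proof.* In this proof $T$ and $B$ refer to $\beta$. Choose at most $|Y|/m$ nodes whose deletion leaves fewer than $m$ nodes of $Y$ in each component of the elimination tree. Their closure $Q$ under least common ancestors has at most $2|Y|/m$ nodes. A clique of $G_\beta$ has at most $t$ nodes outside $Z$, because the earliest of them has all the others as later neighbours. So $F=\bigcup_{u\in Q}B[u]\setminus Z$ has the required size.

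Let $y$ be the last node of $C$. Then $N[C]\subseteq T(y)\cup B(y)$ and $|B(y)|<t$. Let $P$ be the component of the tree minus $Q$ that contains $y$. At most one node $u\in Q$ has its parent in $P$, since two would have their least common ancestor in $P$. If there is none, then $T(y)\subseteq P$ and $P\cap F=\emptyset$, and the bound follows.

Otherwise every descendant of a node of $P$ lies in $P\cup T(u)$. The connected set $C$ avoids $B(u)$ and contains $y\notin T(u)$, so $N[C]$ avoids $T(u)$. Hence $N[C]\subseteq P\cup B(y)$. A node of $P\cap F$ lies in $B(u')$ for some $u'\in T(u)$, and therefore in $B(u)\setminus Z$. So $|P\cap F|\le t$, and the bound follows again. ∎

**Lemma 3.8.** For every ordering $\beta$ and integer $t\ge1$,
$$\sum_{v:\,d_\alpha(v)\ge10^9t}d_\alpha(v)\le4\cdot10^{11}\sum_{v:\,d_\beta(v)\ge t}d_\beta(v).$$

*Proof.* For $j\ge0$, put $t_j=2^jt$, $\ell_j=10^6t_j$, $h_j=10^3\ell_j$ and $Z_j=\{v:d_\beta(v)\ge t_j\}$. All other notation refers to $\alpha$.

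Consider the subforest of the elimination tree induced by the nodes of degree at least $\ell_j$. A *$j$-hill* is a component of it that contains a node of degree at least $h_j$. Since degrees rise by at most one per step, the top of a $j$-hill has degree exactly $\ell_j$, and the hill contains every degree from $\ell_j$ to $h_j$. Let $g_j$ be the number of $j$-hills and $Y_j$ their union. Then $Y_{j+1}\subseteq Y_j$. Put $\mu_j=\mu(Y_j\setminus Y_{j+1})$. It suffices to bound $\mu(Y_0)=\sum_j\mu_j$.

*Step 1: pieces.* Fix $j$, and write $\ell=\ell_j$ and $h=h_j$. The nodes of $Y_j\setminus Y_{j+1}$ have degrees in $[\ell,2h)$. Delete at most $\mu_j/(96h^2)$ *cut nodes* from the forest they induce, so that each remaining component $R$ has $\mu(R)<96h^2$. Call these components *pieces*.

For a piece $R$, let $J(R)$ consist of the nodes $u\notin R$ whose parent is in $R$ and for which $T(u)$ meets $Y_j$. Define $U(R)$ as in Lemma 3.6. Then $U(R)\cap Y_j=R$. The sets $U(R)$ are disjoint, because each node of $U(R)\setminus R$ has its nearest ancestor from $Y_j$ in $R$.

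*Step 2: boundaries.* A node of $J(R)$ is a cut node, the top of a $(j+1)$-hill, or a node outside $Y_j$. Call the last kind an *exit*. An exit has degree less than $\ell$, since its parent is in a $j$-hill.

There are at most $g_j$ exits in total. Indeed, for an exit $u$, a node of $T(u)\cap Y_j$ nearest to $u$ is the top of a $j$-hill. Walking up from this top, $u$ is the last node before $Y_j$ is entered again, so the hill determines $u$.

Let $S$ be the union of $B[x]$ over the cut nodes $x$, and of $B(u)$ over the exits and the tops of all $j$-hills and $(j+1)$-hills. Then
$$|S|\le\frac{\mu_j}{48h}+2\ell(g_j+g_{j+1}). \tag{3}$$
The set $S$ contains $B(u)$ for every $u\in J(R)$. The top $r$ of a piece is the top of a $j$-hill, a child of a cut node, or a child of a node in a $(j+1)$-hill. In each case $B(r)\subseteq S\cup Y_{j+1}$.

*Step 3: one scale.* Apply Lemma 3.7 with threshold $t_j$, with $m=\ell/4$ and with $Y=Y_j\cup S\cup Z_j$. It gives a set $F$ with
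$$|F|\le8\cdot10^{-6}(|Y_j|+|S|+|Z_j|). \tag{4}$$
Put $X=Y_{j+1}\cup S\cup Z_j\cup F$. Both $X$ and every piece lie in $Y\cup F$, and $m+2t_j\le\ell/2$. So Lemma 3.6 applies to every piece with $q=\ell/2$. Since $\ell|R|\le\mu(R)$ and $d(r)<2h$, it yields
$$\mu(R)\le s(4h+s),\qquad s=|X\cap U(R)|.$$
If $s\le8h$, this gives $\mu(R)\le12hs$. If $s>8h$, the same bound follows from $\mu(R)<96h^2$.

The sets $X\cap U(R)$ and the set of cut nodes are disjoint subsets of $S\cup Z_j\cup F$. Each cut node has degree less than $2h$. Hence, by (4),
$$\mu_j\le12h(|S|+|Z_j|+|F|)\le24h(|S|+|Z_j|)+0.096\,\ell|Y_j|.$$
Substituting (3) and moving $\mu_j/2$ to the left gives
$$\mu_j\le0.096\,h_j^2(g_j+g_{j+1})+0.192\,\ell_j|Y_j|+48h_j|Z_j|. \tag{5}$$

*Step 4: all scales.* In each $j$-hill, the degrees in $(h_j/2,h_j]$ sum to at least $3h_j^2/8$. These ranges are disjoint for different $j$, so $\sum_jh_j^2g_j\le\frac83\mu(Y_0)$. Consequently $\sum_jh_j^2g_{j+1}\le\frac23\mu(Y_0)$.

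Put $\Sigma=\sum_{v\in Z_0}d_\beta(v)$. Summing a geometric series at each node gives $\sum_j\ell_j|Y_j|\le2\mu(Y_0)$ and $\sum_jt_j|Z_j|\le2\Sigma$. The sum of (5) over $j$ is therefore
$$\mu(Y_0)\le(0.32+0.384)\,\mu(Y_0)+96\cdot10^9\,\Sigma,$$
so $\mu(Y_0)\le4\cdot10^{11}\Sigma$. ∎

**Theorem 3.4.** *Let $\alpha$ be a PEO of a minimum triangulation of a connected graph. Then $\sigma_i(\alpha)\le10^{12}\sigma_i(\beta)$ for every ordering $\beta$ and every $i$. Consequently $\|d_\alpha\|\le10^{12}\|d_\beta\|$ for every norm that is invariant under permutations and sign changes of the coordinates.*

*Proof.* For $i=n$, the first claim holds because the triangulation is minimum. For $i<n$, let $x$ be the $i$th largest degree under $\beta$. Only the root has degree $0$, so $x\ge1$. Lemma 3.8 with $t=x+1\le2x$ gives
$$\sigma_i(\alpha)\le2\cdot10^9\,ix+4\cdot10^{11}\sigma_i(\beta)\le10^{12}\sigma_i(\beta).$$
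The second claim follows from the dominance theorem of Fan (1951): if one non-negative vector is bounded by another in every sum of its $i$ largest entries, then it is so bounded in every such norm. ∎

## 4 Conclusion

The three criteria for triangulating a moral graph are not on an equal footing. Minimizing the fill-in loses a factor of at most $2+\sqrt6$ in clique size, and this factor is approached by networks in which every variable has at most two parents. It also keeps the total number of states polynomial in the optimum, and every symmetric norm of the elimination degrees within a constant of the optimum. Minimizing the treewidth or the total states can instead lose an unbounded factor in fill-in.

Two constants remain undetermined. The best exponent in Theorem 3.2 lies between $2+\sqrt6$ and $3+\sqrt6$. The constant in Theorem 3.4 has not been optimized, and by Theorem 3.1 it cannot be lowered below $2+\sqrt6$.
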